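# Heterogeneous Resources in General Lotto Games with Nonlinear Weakest-Link Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-resource General Lotto game of Paarporn, Aghajan and Marden, a defender wins a contest when it matches the attacker in every resource type. They solve this game when one linear comparison decides every contest and the players agree on the contest values. We treat, for positive budgets, a much wider class of monotone weakest-link rules, which may differ between contests and obey a mild continuity condition. A defensive type may have to meet any nondecreasing, upper semicontinuous function of the whole attack. Types may also substitute for one another in groups whose requirements are convex and homogeneous.

With common values, the equilibrium payoff is the optimum of a convex program in finitely many variables, whose solution gives an equilibrium strategy for the defender. If one convex, scale-invariant rule decides all contests, the payoff is the classic Lotto payoff evaluated at a concave envelope. With player-specific values, we prove that an equilibrium exists and characterize the mean allocations and winning probabilities of all equilibria. This characterization extends to networks in which the defender needs a path and each edge has its own such rule and its own resource types.

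## I. Introduction

A planner who protects a system against a strategic attacker usually holds several kinds of resources, and the system is safe only if every line of defense holds. The General Lotto game [2] is a standard model for such problems. Two players randomize their allocations over a set of contests, subject to budgets that bind in expectation.

Paarporn, Aghajan and Marden [1] gave each player $T$ resource types and let the defender win a contest when it matches the attacker in all of them. Their main theorem shows that a defender with budgets $X_t$, facing budgets $Y_t$, earns the single-resource payoff at the budget ratio $\sum_t Y_t/X_t$.

That rule compares resources type by type, unit for unit, and in the same way in every contest. It leaves out defenses already in place, diminishing returns and indivisible units. It also leaves out attack types that only work together and defensive types that can replace one another.

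We handle these features with strategies built from prices. Each attack type is given a price. The defender draws a spending level uniformly at random and sends an allocation that defeats every attack costing no more than that level. We show that this is optimal for a wide class of rules, and that the right prices solve a convex program.

### A. Contributions

All results assume positive budgets.

- We define *generalized weakest-link rules* (Definition 2). Single defensive types face arbitrary nondecreasing, upper semicontinuous requirements, and groups of types face convex, homogeneous ones.
- Our main result gives the equilibrium payoff and an equilibrium defense when values are common and each contest has its own such rule (Theorem 3.1). We give both players' strategies for a common convex, scale-invariant rule (Corollary 3.1) and for continuous, unbounded type-by-type requirements (Corollary 3.2). Each corollary contains the main theorem of [1].
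- For the same class with player-specific values, we characterize all equilibrium outcomes (Theorem 4.1).
- We extend this characterization to networks of such rules on disjoint sets of resource types (Theorem 5.1).

Two examples show limits of these results. Homogeneity cannot be dropped for groups, and networks cannot be replaced by arbitrary monotone combinations.

### B. Related works

The closest work is [1], which also solves a weighted linear rule. Its equilibrium has a defender who correlates all types and an attacker who uses one type at a time. This pattern appears earlier in the weakest-link networks of Kovenock and Roberson [3], and a variant with several attack technologies is studied in [4].

More recently, Shojaeighadikolaei and Paarporn [5] let the defender split each resource type among attack types in advance, with linear effectiveness. They bound the value and show that the bounds agree in a case with two attack types. Their model pools several coordinates of an allocation under one budget, and we do not treat it. Other structured objectives appear in [6]–[8], and [9] is a recent survey. To our knowledge, earlier solutions of Lotto games with several resource types all use linear comparisons.

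For a single resource type, player-specific values are treated in [10], and pre-allocations and unequal effectiveness in [11], [12].

Several of our tools are standard. Multipliers turn Lotto games into all-pay auctions, as in [10], [11]. Randomizing uniformly in the opponent's cost is familiar from one-dimensional all-pay contests [13]. Our existence proof uses finite approximations in the manner of [14]. Section V uses the duality of monotone networks [15] and the level cuts of extremal length arguments [16]. For convex analysis we refer to [17].

**Notation.** Vector inequalities are componentwise, and $x>0$ means that all entries are positive. We write $\mathbf 1$ for the all-ones vector, $e_t$ for a unit vector, $\mathbb 1\{\cdot\}$ for an indicator and $\delta_0$ for the unit mass at the origin. Also $z_+=\max\{z,0\}$ and $\inf\emptyset=\infty$.

## II. Problem formulation

We first describe the game and recall the result of [1]. We then define our class of rules.

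### A. Multi-resource General Lotto game

A defender $\mathcal X$ has $S$ resource types with budgets $X\in\mathbb R^S$, $X>0$. An attacker $\mathcal Y$ has $T$ types with budgets $Y\in\mathbb R^T$, $Y>0$. Each contest $c$ in a finite set $\mathcal C$ is worth $v_c>0$ to $\mathcal X$ and $w_c>0$ to $\mathcal Y$. It has a *winning rule* $W_c:\mathbb R^S_{\ge0}\times\mathbb R^T_{\ge0}\to\{0,1\}$, where $1$ means that $\mathcal X$ wins.

A strategy $F_{\mathcal X}$ is a distribution of allocations $(x_c)_{c\in\mathcal C}$, with $x_c\in\mathbb R^S_{\ge0}$ and $\sum_c\mathbb E[x_c]\le X$. A strategy $F_{\mathcal Y}$ is defined in the same way. The players draw independently, and
$$
\pi_{\mathcal X}=\sum_c v_cP_c,\qquad \pi_{\mathcal Y}=\sum_c w_c(1-P_c),\qquad P_c=\mathbb E[W_c(x_c,y_c)].
$$
Only the marginals $F_{\mathcal X,c}$ and $F_{\mathcal Y,c}$ matter, so we specify strategies through them. An *equilibrium* is a profile in which each strategy is a best response to the other. The game has *common values* if $w=v$ and $\sum_cv_c=1$, in which case it is constant-sum.

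**Theorem 2.1** ([1, Theorem 3.1]). *Let values be common, $S=T$, and $W_c(x,y)=\mathbb 1\{x\ge y\}$ for all $c$. The equilibrium payoff of $\mathcal X$ is $L(\sum_tY_t/X_t)$, where*
$$
L(\alpha)=\begin{cases}1-\alpha/2,&\alpha\le1,\\ 1/(2\alpha),&\alpha>1.\end{cases}
$$

### B. Generalized weakest-link rules

**Definition 1.** A rule $W$ is *regular* if it is Borel, nondecreasing in $x$ and nonincreasing in $y$, and if for all $(x,y)$ and $\varepsilon>0$ there is $\varepsilon'>0$ with
$$
W(x+\varepsilon\mathbf 1,\,y+\varepsilon'\mathbf 1)\ \ge\ W(x,y)\ \ge\ W(x+\varepsilon'\mathbf 1,\,y+\varepsilon\mathbf 1).
$$

In words, a winner who adds a margin withstands a small enough addition by the opponent. Let $B(y)=\{x:W(x,y)=1\}$ be the set of allocations that defeat $y$.

**Definition 2.** A regular rule is a *generalized weakest-link (GWL) rule* if the defender's types can be partitioned into groups $K$ such that:

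1. $B(y)=\prod_KB_K(y)$, where each $B_K(y)\subseteq\mathbb R^K_{\ge0}$ is nonempty, closed and convex;
2. each group with more than one type has a degree $\gamma_K>0$ with $B_K(\lambda y)=\lambda^{\gamma_K}B_K(y)$ for all $\lambda>0$.

The defender must therefore hold in every group. No convexity in $y$ is assumed. Two subclasses are of particular interest.

- **Requirement rules.** Here $W(x,y)=\mathbb 1\{x_s\ge\psi_s(y)\ \forall s\}$, where each $\psi_s:\mathbb R^T_{\ge0}\to\mathbb R_{\ge0}$ is nondecreasing and upper semicontinuous. All groups are single types. The choice $(qy_t-p)_+$, with $q>0$, models a head start for either player. The choice $\lfloor y_t\rfloor$ models indivisible units, and $y_1y_2$ models attack types that only work together.
- **Convex scale-invariant rules.** Here there is one group and $B(\lambda y)=\lambda B(y)$. This covers every monotone rule whose winning set $\{W=1\}$ is a closed convex cone with all $B(y)$ nonempty. Such a rule is regular because the cone is closed and contains $(\varepsilon\mathbf 1,\varepsilon'\mathbf 1)$ for small $\varepsilon'$.

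## III. Results: Equilibrium characterization under common values

For weights $\ell\in\mathbb R^S_{\ge0}$, attack prices $\sigma\in\mathbb R^T_{\ge0}$ and $b\ge0$, define
$$
h(\ell,y)=\inf_{x\in B(y)}\ell\cdot x,\qquad m(b;\ell,\sigma)=\sup\{h(\ell,y):y\ge0,\ \sigma\cdot y\le b\}.
$$
Thus $m$ is the largest $\ell$-weighted defense that the attacker can force by spending $b$. A subscript $c$ refers to the rule $W_c$.

**Theorem 3.1.** *Let values be common and let every $W_c$ be a GWL rule. Then an equilibrium exists, and the equilibrium payoff of $\mathcal X$ is the maximum of the convex program*
$$
\begin{aligned}
\max_{\sigma,\,(d_c),\,(\bar x_c)}\quad&\sum_cd_c-\sigma\cdot Y\\
\text{s.t.}\quad&\sigma\ge0,\quad 0\le d_c\le v_c,\quad \bar x_c\ge0,\quad \sum_c\bar x_c\le X,\\
&\int_0^{d_c}m_c(b;\ell,\sigma)\,db\le v_c\,\ell\cdot\bar x_c .
\end{aligned}\tag{P}
$$
*The last constraint is imposed for all $c$ and all $\ell\ge0$ supported on a single group of $W_c$.*

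*Any maximizer gives an equilibrium strategy for $\mathcal X$. In contest $c$, it sends nothing with probability $1-d_c/v_c$. Otherwise it draws $b$ uniformly from $(0,d_c)$ and sends, in each group $K$,*
$$
x_K(b)=\begin{cases}m_c(b;e_s,\sigma),&K=\{s\},\\[2pt] (\gamma_K+1)\,b^{\gamma_K}d_c^{-\gamma_K-1}\,v_c\,\bar x_{c,K},&|K|>1.\end{cases}\tag{1}
$$

All proofs are in Section VI. The program is convex even when the requirements are discontinuous. For requirement rules only $\ell=e_s$ is needed. Eliminating $\bar x_c$ then leaves $T+|\mathcal C|$ variables and $S$ budget constraints.

The next two results give both players' strategies. The first shows that the function $L$ persists well beyond the rule of [1].

**Corollary 3.1.** *Let values be common and let one convex scale-invariant rule decide every contest. Put $R(y)=\min\{\lambda\ge0:\lambda X\in B(y)\}$ and*
$$
\alpha=\max\Big\{\sum_{j=1}^TR(y^j):\ y^j\ge0,\ \sum_{j=1}^Ty^j=Y\Big\}.\tag{2}
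$$
*The equilibrium payoff of $\mathcal X$ is $L(\alpha)$. Let $(y^j)$ attain (2), let $\bar\alpha=\max\{\alpha,1\}$, and let $U,U'$ be independent and uniform on $[0,1]$. The following marginals form an equilibrium.*

- *$\mathcal X$ sends $2v_c\bar\alpha\,UX$ with probability $1/\bar\alpha$, and nothing otherwise.*
- *$\mathcal Y$ sends $2v_c\bar\alpha\,U'y^j/R(y^j)$ with probability $R(y^j)/\bar\alpha$, for each $j$ with $R(y^j)>0$, and nothing otherwise.*

The number $\alpha$ is the concave envelope of $R$ at $Y$. If the winning set is a convex cone, then $R$ is sublinear and $\alpha=\sum_tY_tR(e_t)$. This yields both Theorem 2.1 and the payoff for the weighted rule in [1, Proposition 5.1].

As a new example, suppose the defender may assign the resources it has sent after seeing the attack. Let one unit of type $s$ stop $q_{st}\ge0$ units of type $t$, with $\sum_sq_{st}>0$ for each $t$. The winning set is a polyhedral cone, so
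$$
\alpha=\sum_t\frac{Y_t}{\sum_sq_{st}X_s}.
$$
Every defensive unit counts in full against every attack type.

The second result needs no scale invariance.

**Corollary 3.2.** *Let values be common, $S=T$, and $W_c(x,y)=\mathbb 1\{x_t\ge\psi_{c,t}(y_t)\ \forall t\}$. Suppose each $\psi_{c,t}\ge0$ is continuous, nondecreasing and unbounded. The equilibrium payoff of $\mathcal X$ is*
$$
\max_{\sigma>0,\ 0\le d_c\le v_c}\Big\{\sum_cd_c-\sigma\cdot Y:\ \sum_c\frac1{v_c}\int_0^{d_c}\psi_{c,t}(b/\sigma_t)\,db\le X_t\ \ \forall t\Big\}.\tag{3}
$$
*Let $(\sigma,d)$ be a maximizer and $\kappa\ge0$ a vector of Lagrange multipliers for the budget constraints. An equilibrium is formed by the strategy of Theorem 3.1, with $x_t(b)=\psi_{c,t}(b/\sigma_t)$, and the attacker's distribution functions*
$$
F_{\mathcal Y,c}(y)=1-\frac1{v_c}\sum_t\kappa_t\big(\psi_{c,t}(d_c/\sigma_t)-\psi_{c,t}(y_t)\big)_+ .\tag{4}
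$$

For instance, take one contest in which the defender has $p_t\ge0$ units of type $t$ already in place, so that $\psi_t(y_t)=(y_t-p_t)_+$. The constraints in (3) become $(d-\sigma_tp_t)_+^2\le2\sigma_tX_t$. Solving for the smallest $\sigma_t$ gives
$$
\pi^*_{\mathcal X}=\max_{0\le d\le1}\Big\{d-\sum_t\frac{2d^2Y_t}{\big(\sqrt{X_t}+\sqrt{X_t+2dp_t}\big)^2}\Big\}.
$$
The case $p=0$ is Theorem 2.1, and the game with $T=1$ is solved in [11], [12].

**Example 1 (condition 2 cannot be dropped).** Take one contest and $S=T=2$, with both defensive types in one group. Let $\mathcal X$ win when all of the following hold:

- $x_1+x_2\ge2$;
- $x\ge(1,3)$ if $y_1\ge1$;
- $x\ge(3,1)$ if $y_2\ge1$.

This rule is regular and satisfies condition 1 of Definition 2. Let $X=(\frac32,\frac32)$ and $Y=(\frac14,\frac14)$. For $\sigma=(\frac12,\frac12)$,
$$
\int_0^1m(b;\ell,\sigma)\,db=\min\{\ell_1,\ell_2\}+\tfrac12\max\{\ell_1+3\ell_2,\,3\ell_1+\ell_2\}=\ell\cdot X .
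$$
So $d=1$ is feasible, and (P) has value at least $3/4$.

Now let $\mathcal Y$ send $e_1$, $e_2$ and $0$ with probabilities $\frac14$, $\frac14$ and $\frac12$. Any $x$ then wins with probability at most $\frac14+\frac18(x_1+x_2)$. Hence $\mathcal X$ earns at most $5/8$.

## IV. Player-specific contest values

When $w\ne v$, equilibrium payoffs need not be unique, even with one resource type [10]. We therefore describe all equilibrium outcomes. The description uses finite measures that the opponent can beat only in proportion to its spending.

**Definition 3.** Fix a rule $W$ and prices $\kappa\in\mathbb R^S_{\ge0}$, $\sigma\in\mathbb R^T_{\ge0}$. A *$\sigma$-defense of size $d$* is a measure $\mu$ of mass $d$ on $\mathbb R^S_{\ge0}$ with
$$
\mu\{x:W(x,y)=0\}\le\sigma\cdot y\quad\text{for all }y.
$$
A *$\kappa$-attack of size $a$* is a measure $\nu$ of mass $a$ on $\mathbb R^T_{\ge0}$ with
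$$
\nu\{y:W(x,y)=1\}\le\kappa\cdot x\quad\text{for all }x.
$$
Let $\mathcal G(\sigma,d)$ be the set of $\xi\in\mathbb R^S$ with $\xi\ge\int x\,d\mu$ for some such $\mu$. Let $\mathcal H(\kappa,a)$ be the set of $\eta\in\mathbb R^T$ with $\eta\ge\int y\,d\nu$ for some such $\nu$. The least costs are
$$
G(d;\kappa,\sigma)=\inf_{\xi\in\mathcal G(\sigma,d)}\kappa\cdot\xi,\qquad H(a;\kappa,\sigma)=\inf_{\eta\in\mathcal H(\kappa,a)}\sigma\cdot\eta .
$$

We omit the prices from $G$ and $H$ when they are fixed. Integrating $1=W+(1-W)$ against $\mu\otimes\nu$ gives
$$
ad\le\kappa\cdot\xi+\sigma\cdot\eta\qquad\text{for all }\xi\in\mathcal G(\sigma,d),\ \eta\in\mathcal H(\kappa,a).\tag{5}
$$
Hence $H\ge G^*$, where $f^*(a)=\sup_{d\ge0}\{ad-f(d)\}$ for $a\ge0$.

**Definition 4.** A regular rule is *conjugate* if $H=G^*$ and $G=H^*$ for all prices $\kappa,\sigma>0$.

**Proposition 4.1.** *Every GWL rule is conjugate. For $\kappa,\sigma>0$ and $b>0$, let*
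$$
g(b)=\min\{\kappa\cdot x:\ x\in B(y)\text{ whenever }\sigma\cdot y\le b\}.
$$
*Then $G(d)=\int_0^dg(b)\,db$ and $H(a)=\int_0^\infty(a-g(b))_+\,db$.*

The functions $G$ and $H$ determine the sets $\mathcal G$ and $\mathcal H$ (Lemma 6.5). By the *outcome* of a strategy profile we mean the collection $(\bar x_c,\bar y_c,P_c)_{c\in\mathcal C}$ of mean allocations and winning probabilities.

**Theorem 4.1.** *Let every $W_c$ be conjugate, for example a GWL rule, and let $v,w>0$ be arbitrary. Then an equilibrium exists. A collection $(\bar x_c,\bar y_c,P_c)_c$ is the outcome of an equilibrium if and only if there are $\kappa,\sigma\ge0$, $d_c\in[0,w_c]$ and $a_c\in[0,v_c]$ such that:*

*(i) $\sum_c\bar x_c\le X$, $\sum_c\bar y_c\le Y$, and $\kappa\cdot(X-\sum_c\bar x_c)=\sigma\cdot(Y-\sum_c\bar y_c)=0$;*

*(ii) $w_c\bar x_c\in\mathcal G_c(\sigma,d_c)$ and $v_c\bar y_c\in\mathcal H_c(\kappa,a_c)$ for all $c$;*

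*(iii) $d_c=w_cP_c+\sigma\cdot\bar y_c$ and $a_c=v_c(1-P_c)+\kappa\cdot\bar x_c$ for all $c$.*

*These conditions imply $(v_c-a_c)(w_c-d_c)=0$ for every $c$, and*
$$
\pi_{\mathcal X}=\kappa\cdot X+\sum_c(v_c-a_c),\qquad \pi_{\mathcal Y}=\sigma\cdot Y+\sum_c(w_c-d_c).\tag{6}
$$
*With common values, $\pi_{\mathcal X}$ is the maximum of (P) with its last constraint replaced by $v_c\bar x_c\in\mathcal G_c(\sigma,d_c)$.*

Thus in each contest at least one player wins, in expectation, exactly the price of what it sends.

For the rule of Theorem 2.1 we have $g(b)=b\sum_t\kappa_t/\sigma_t$. By Lemma 6.5 and the Cauchy–Schwarz inequality, condition (ii) then reads
$$
2w_c\,\sigma_t\,\bar x_{c,t}\ge d_c^2\ \ \text{for all }t,\qquad 2v_c\Big(\sum_t\sqrt{\kappa_t\,\bar y_{c,t}}\Big)^2\ge a_c^2 .
$$

## V. Networks of winning rules

Definition 4 is symmetric in the two players. Exchanging their roles in a GWL rule therefore gives a conjugate rule, which generalizes the best-shot rule of [1]. Rules of both kinds can be combined within one contest.

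Take a finite graph, directed or not, with distinct nodes $o$ and $o'$. Let $\mathcal P\neq\emptyset$ be the set of simple paths from $o$ to $o'$. Partition each player's resource types among the edges, and give each edge $e$ a rule $W^e$ on its own types. Under the *network rule*, $\mathcal X$ wins when it wins every edge of some path in $\mathcal P$.

**Theorem 5.1.** *If every $W^e$ is conjugate, then so is the network rule, and Theorem 4.1 applies to it. For $\kappa,\sigma>0$, its least costs are*
$$
G(d)=\min\Big\{\sum_eG^e\Big(\sum_{P\ni e}\lambda_P\Big):\ \lambda\in\mathbb R^{\mathcal P}_{\ge0},\ \sum_P\lambda_P=d\Big\},
$$
$$
H(a)=\min\Big\{\sum_eH^e(u_e):\ u\ge0,\ \sum_{e\in P}u_e\ge a\ \ \forall P\in\mathcal P\Big\}.
$$

The defender thus solves a minimum-cost flow problem with convex costs, and the attacker solves its dual.

**Example 2 (not every monotone combination is conjugate).** Let $S=T=7$. Say that type $t$ is broken if $y_t\ge1>x_t$, which is a requirement rule on that type. Let $\mathcal Y$ win when at least two types are broken.

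Take $\kappa=\frac14\mathbf 1$ and $\sigma=\frac13\mathbf 1$. Let $\mu$ be the uniform distribution on the vectors $e_t$, and $\nu$ the uniform distribution on the vectors $e_s+e_t$ with $s\neq t$. Counting the coordinates of $y$ and of $x$ that are at least $1$ gives
$$
\mu\{W(\cdot,y)=1\}+\sigma\cdot y\ge\tfrac27+\tfrac23=\tfrac{20}{21},\qquad \nu\{W(x,\cdot)=0\}+\kappa\cdot x\ge\tfrac57+\tfrac14=\tfrac{27}{28}.
$$
If the rule were conjugate, Lemma 6.6 below and (5) would give $\frac{20}{21}\cdot\frac{27}{28}\le\frac14+\frac23$. This says $\frac{45}{49}\le\frac{11}{12}$, which is false.

## VI. Equilibrium analysis and derivations

The argument has four steps.

- Equilibria exist for all regular rules and are supported by prices (Lemmas 6.1 and 6.2).
- Any defender strategy with a given guarantee needs certain mean resources (Lemma 6.3). For GWL rules, the strategy (1) needs no more (Lemma 6.4). This proves Theorem 3.1.
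- An explicit attack shows that GWL rules are conjugate, and conjugacy determines all equilibrium outcomes.
- Flows and cuts carry conjugacy from edges to networks.

The first two lemmas are proved in the Appendix.

**Lemma 6.1.** *Let $f_c:\mathbb R^S_{\ge0}\to[0,v_c]$ be Borel. A strategy of $\mathcal X$ maximizes $\sum_c\mathbb E[f_c(x_c)]$ if and only if there is $\kappa\ge0$ with $\kappa\cdot(X-\sum_c\mathbb E[x_c])=0$ and*
$$
\mathbb E[f_c(x_c)-\kappa\cdot x_c]=\sup_x\{f_c(x)-\kappa\cdot x\}\quad\text{for all }c.
$$
*One can take $\kappa\cdot X\le\sum_cv_c$. The same holds for $\mathcal Y$, and when allocations are restricted to a finite set containing $0$.*

**Lemma 6.2.** *If every $W_c$ is regular, then an equilibrium exists for all $v,w>0$.*

### A. Proposed strategies for the defender

We say that a finite measure $\mu$ on $\mathbb R^S_{\ge0}$ *secures* $(d,\sigma)$, where $d\ge0$ and $\sigma\ge0$, if
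$$
\mu(B(y))\ge d-\sigma\cdot y\quad\text{for all }y.
$$
Every $\sigma$-defense of size $d$ secures $(d,\sigma)$. Symmetrically, a measure $\nu$ of the attacker secures $(a,\kappa)$ if $\nu\{y:W(x,y)=0\}\ge a-\kappa\cdot x$ for all $x$.

**Lemma 6.3.** *Let $W$ be a GWL rule and $\ell\ge0$. The function $(d,\sigma)\mapsto\int_0^dm(b;\ell,\sigma)\,db$ is convex. If $\mu$ secures $(d,\sigma)$, then*
$$
\int\ell\cdot x\,d\mu\ \ge\ \int_0^dm(b;\ell,\sigma)\,db .
$$

*Proof.* Put $\Lambda(z;\sigma)=\inf\{\sigma\cdot y:h(\ell,y)>z\}$. Then $m(b;\ell,\sigma)>z$ holds for $b>\Lambda(z;\sigma)$ and fails for $b<\Lambda(z;\sigma)$. Hence
$$
\int_0^dm(b;\ell,\sigma)\,db=\int_0^\infty\big(d-\Lambda(z;\sigma)\big)_+\,dz .
$$
For each $z$, the function $\Lambda(z;\cdot)$ is concave or identically infinite. This proves convexity.

If $h(\ell,y)>z$, then $B(y)\subseteq\{x:\ell\cdot x>z\}$. So $\mu\{\ell\cdot x>z\}\ge(d-\Lambda(z;\sigma))_+$. Integrating over $z$ gives the inequality. ∎

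**Lemma 6.4.** *Let $W$ be a GWL rule. Suppose $\xi\ge0$ satisfies $\ell\cdot\xi\ge\int_0^dm(b;\ell,\sigma)\,db$ for all $\ell\ge0$ supported on a single group. Define $x(b)$ on $(0,d)$ by (1), with $d$ and $\xi$ in place of $d_c$ and $v_c\bar x_c$. Then the image of Lebesgue measure under $x(\cdot)$ is a $\sigma$-defense of size $d$, and $\int_0^dx(b)\,db\le\xi$.*

*Proof.* The case $d=0$ is trivial. For a single type $s$, the integral bound is the hypothesis with $\ell=e_s$. Since $m$ is nondecreasing in $b$, this also makes $x_s(b)$ finite for $b<d$. For a larger group, the integral equals $\xi_K$.

It remains to show that $x(b)\in B(y)$ whenever $\sigma\cdot y\le b$, since then $y$ wins only against levels $b<\sigma\cdot y$. For a single type, $x_s(b)\ge h(e_s,y)=\min B_{\{s\}}(y)$.

For a group $K$ of degree $\gamma$, let $\ell\ge0$ be supported on $K$. The attack $(b'/b)y$ costs at most $b'$, so $m(b';\ell,\sigma)\ge(b'/b)^\gamma h(\ell,y)$. Integrating over $b'\in(0,d)$ gives
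$$
\ell\cdot\xi\ \ge\ \frac{d^{\gamma+1}}{(\gamma+1)b^\gamma}\,h(\ell,y),
$$
which says $\ell\cdot x(b)\ge h(\ell,y)$. The set $B_K(y)$ is closed, convex and upward closed, so it is the intersection of these half-spaces. Thus $x_K(b)\in B_K(y)$. ∎

### B. Proof of Theorem 3.1 and its corollaries

*Proof of Theorem 3.1.* The program is convex by Lemma 6.3.

Take a feasible point of (P). By Lemma 6.4, the stated strategy has mean at most $\bar x_c$ in contest $c$, and $v_cF_{\mathcal X,c}$ secures $(d_c,\sigma)$. It is therefore admissible, and against any attacker strategy it earns at least
$$
\sum_c\big(d_c-\sigma\cdot\mathbb E[y_c]\big)\ \ge\ \sum_cd_c-\sigma\cdot Y .\tag{7}
$$

Conversely, Lemma 6.2 provides an equilibrium. Let $(\bar x_c,\bar y_c,P_c)_c$ be its outcome, and let $\sigma$ be the attacker's multiplier from Lemma 6.1. Put
$$
d_c=\inf_y\{v_cF_{\mathcal X,c}(B_c(y))+\sigma\cdot y\}\in[0,v_c].
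$$
Then $v_cF_{\mathcal X,c}$ secures $(d_c,\sigma)$, so $(\sigma,d,\bar x)$ is feasible by Lemma 6.3. Lemma 6.1 gives $d_c=v_cP_c+\sigma\cdot\bar y_c$ and $\sum_c\sigma\cdot\bar y_c=\sigma\cdot Y$. So the objective at this point equals the equilibrium payoff.

By (7), no feasible point has a larger objective. Also by (7), the strategy built from any maximizer guarantees the value of this constant-sum game, and so is an equilibrium strategy. ∎

*Proof of Corollary 3.1.* The function $R$ is finite, nondecreasing and positively homogeneous. By regularity it is upper semicontinuous, so (2) is attained.

Allowing more than $T$ terms does not increase (2). Indeed, given nonzero vectors $y^j$ with sum $Y$, consider maximizing $\sum_j\lambda_jR(y^j)$ over $\lambda\ge0$ with $\sum_j\lambda_jy^j=Y$. This linear program has an optimal vertex with at most $T$ nonzero entries.

Hence $\alpha$ is a superadditive and homogeneous function of $Y$, and so it is concave. A supergradient $p$ at $Y$ satisfies $p\cdot Y=\alpha$ and $p\cdot y\ge R(y)\ge0$ for all $y\ge0$.

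Both stated strategies meet their budgets. Against $y$, the defender's strategy earns at least $v_c/\bar\alpha-R(y)/(2\bar\alpha^2)$ in contest $c$. Since $R(y)\le p\cdot y$, it guarantees
$$
\frac1{\bar\alpha}-\frac{\alpha}{2\bar\alpha^2}=L(\alpha).
$$

Now write $R_j=R(y^j)$. If $R_j>0$, then $R_jX$ is a boundary point of the convex, upward closed set $B(y^j)$. So there is $\ell^j\ge0$ with $\ell^j\cdot X=1$ and $\ell^j\cdot x\ge R_j$ on $B(y^j)$. By scale invariance, $x$ defeats the $j$-th attack only if $\ell^j\cdot x\ge2v_c\bar\alpha U'$. Therefore $x$ earns at most
$$
v_c\Big(1-\frac\alpha{\bar\alpha}\Big)+\sum_{j:R_j>0}\frac{R_j\,\ell^j\cdot x}{2\bar\alpha^2}
$$
in contest $c$. Taking expectations and summing over $c$ bounds the defender's payoff by $1-\alpha/\bar\alpha+\alpha/(2\bar\alpha^2)=L(\alpha)$. ∎

*Proof of Corollary 3.2.* Here $m_c(b;e_t,\sigma)$ equals $\psi_{c,t}(b/\sigma_t)$ if $\sigma_t>0$, and is infinite if $\sigma_t=0$. The maximum of (P) is positive: take $M>\sum_tY_t$, $d_c=\varepsilon$ and $\sigma_t=\varepsilon/M$ with $\varepsilon$ small. So a maximizer has some $d_c>0$, which forces $\sigma>0$. This gives (3).

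Write $u_{c,t}=d_c/\sigma_t$ and $\Psi_{c,t}(u)=\int_0^u\psi_{c,t}$. The integrals in (3) equal $\sigma_t\Psi_{c,t}(u_{c,t})$, so they are convex and continuously differentiable. The budget constraints are strict at $d=0$, so multipliers $\kappa$ exist.

Put $A_c=\sum_t\kappa_t\psi_{c,t}(u_{c,t})$. The optimality conditions in $\sigma_t$ and in $d_c$ are
$$
Y_t=\sum_c\frac{\kappa_t}{v_c}\big[u_{c,t}\,\psi_{c,t}(u_{c,t})-\Psi_{c,t}(u_{c,t})\big],\qquad (v_c-A_c)_+=d_c\Big(1-\frac{A_c}{v_c}\Big).\tag{8}
$$
The second says that $A_c\le v_c$ if $d_c>0$, and that $A_c\ge v_c$ if $d_c<v_c$.

Formula (4) puts the measure $(\kappa_t/v_c)\,d\psi_{c,t}$ on the segment $(0,u_{c,t}]$ of axis $t$, and the remaining mass at the origin. By the second condition in (8), this is a probability distribution. By the first condition and integration by parts, it meets the budgets.

If $x_t<\psi_{c,t}(0)$ for some $t$, then $x$ always loses contest $c$. Otherwise it loses with probability $\sum_t(\kappa_t/v_c)(\psi_{c,t}(u_{c,t})-x_t)_+$. In both cases it earns at most $(v_c-A_c)_++\kappa\cdot x$.

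Complementary slackness and (8) give $\kappa\cdot X+\sigma\cdot Y=\sum_cd_cA_c/v_c$. So the defender earns at most
$$
\sum_c(v_c-A_c)_++\kappa\cdot X=\sum_cd_c-\sigma\cdot Y,
$$
which is the value of the game. ∎

### C. Proofs of Proposition 4.1 and Theorem 4.1

The next lemma is proved in the Appendix.

**Lemma 6.5.** *Let $W$ be regular.*

*(a) For $\kappa,\sigma>0$, the functions $G$ and $H$ are convex, lower semicontinuous, nondecreasing and zero at $0$. Their defining infima are attained when finite. The rule is conjugate provided that $H\le G^*$ for all $\kappa,\sigma>0$.*

*(b) For $\sigma\ge0$, we have $\xi\in\mathcal G(\sigma,d)$ if and only if $\kappa'\cdot\xi\ge G(d;\kappa',\sigma')$ for all $\kappa'>0$ and $\sigma'>\sigma$. The symmetric statement holds for $\mathcal H$.*

*Proof of Proposition 4.1.* Fix $\kappa,\sigma>0$. If $x\in B(y)$, then $x+\varepsilon\mathbf 1\in B(y')$ for all $y'$ near $y$. Hence $h$ is jointly upper semicontinuous. The set $\{y\ge0:\sigma\cdot y\le b\}$ is compact, so the supremum defining $m$ is finite and attained. For the same reasons, $m$ is right-continuous in $b$ and upper semicontinuous in $\ell$.

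**Step 1: splitting the defender's prices.** We find finitely many vectors $\ell^j\ge0$ with sum $\kappa$, and a curve $x(b)$ for $b>0$, such that
$$
x(b)\in B(y)\ \text{ whenever }\sigma\cdot y\le b,\qquad \ell^j\cdot x(b)=m(b;\ell^j,\sigma)\ \text{ for all }j.\tag{9}
$$
This can be done group by group. For a single type $s$, take the vector $\kappa_se_s$ and $x_s(b)=m(b;e_s,\sigma)$.

For a group $K$ of degree $\gamma$, let $\Delta$ be the unit simplex of $\mathbb R^K$, and put
$$
Q=\bigcap_{\sigma\cdot y\le1}B_K(y)=\{x\in\mathbb R^K:\ \ell\cdot x\ge m(1;\ell,\sigma)\ \ \forall\ell\in\Delta\}.
$$
By monotonicity, this closed set contains $B_K((1/\sigma_t)_t)$. So some $x^*$ minimizes $\kappa_K\cdot x$ on $Q$. The slack $\ell\cdot x^*-m(1;\ell,\sigma)$ is nonnegative and lower semicontinuous on $\Delta$. Its zero set $A$ is therefore compact, and the convex cone generated by $A$ is closed.

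Suppose that $\kappa_K$ lies outside this cone. Then some $z$ satisfies $\kappa_K\cdot z<0$ and $\ell\cdot z\ge0$ on $A$. After adding a small multiple of $\mathbf 1$ to $z$, we may assume that $\ell\cdot z>0$ on $A$. On the compact set $\{\ell\in\Delta:\ell\cdot z\le0\}$, the slack is then bounded away from zero. Hence $x^*+\varepsilon z\in Q$ for small $\varepsilon>0$, which contradicts minimality.

So $\kappa_K$ is a finite sum of vectors $\ell^j\ge0$ with $\ell^j\cdot x^*=m(1;\ell^j,\sigma)$. By homogeneity, $x_K(b)=b^\gamma x^*$ satisfies (9).

Write $g_j(b)=m(b;\ell^j,\sigma)$. Any $x$ that defeats all attacks of cost at most $b$ has $\ell^j\cdot x\ge g_j(b)$. So (9) gives $g=\sum_jg_j$, and we use this formula to define $g(0)$.

The curve restricted to $(0,d)$ yields a $\sigma$-defense of size $d$ and cost $\int_0^dg$. Lemma 6.3, applied to each $\ell^j$, shows that none is cheaper. Thus $G(d)=\int_0^dg$.

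**Step 2: constructing the attack.** Let $0<a<\sup g$ and $b^*=\min\{b\ge0:g(b)\ge a\}$. Choose numbers $a_j\in[g_j(b^*-),\,g_j(b^*)]$ with sum $a$, where $g_j(0-)=0$.

For $0<z<a_j$, let $y^j(z)$ be a measurably chosen minimizer of $\sigma\cdot y$ over the nonempty closed set $\{y:h(\ell^j,y)\ge z\}$. Let $\nu$ be the sum over $j$ of the images of Lebesgue measure on $(0,a_j)$ under $y^j$.

If $x$ defeats $y^j(z)$, then $z\le\ell^j\cdot x$. Hence $\nu\{W(x,\cdot)=1\}\le\sum_j\ell^j\cdot x=\kappa\cdot x$, and $\nu$ is a $\kappa$-attack of size $a$.

We have $\sigma\cdot y^j(z)\le b$ exactly when $z\le g_j(b)$. Therefore
$$
\int\sigma\cdot y\,d\nu=\sum_j\int_0^\infty\big(a_j-g_j(b)\big)_+\,db=\int_0^{b^*}\big(a-g(b)\big)\,db=ab^*-G(b^*).
$$
This proves $H(a)\le G^*(a)$.

The same inequality is trivial for $a=0$. It holds for $a>\sup g$, because then $G^*(a)=\infty$. It extends to $a=\sup g>0$ because $H$ is lower semicontinuous and $G^*$ is nondecreasing. By Lemma 6.5(a) the rule is conjugate, and $H(a)=G^*(a)=\int_0^\infty(a-g)_+$. ∎

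A measure that secures $(d,\sigma)$ may have mass larger than $d$. For conjugate rules, the extra mass saves no resources.

**Lemma 6.6.** *Let $W$ be conjugate. If $\mu$ secures $(d,\sigma)$ and $\xi=\int x\,d\mu$ is finite, then $\xi\in\mathcal G(\sigma,d)$. The symmetric statement holds for the attacker.*

*Proof.* Let $\kappa'>0$ and $\sigma'>\sigma$. Any $\kappa'$-attack $\nu$ of size $a$ satisfies
$$
ad-\int\sigma'\cdot y\,d\nu\ \le\ \iint W\,d\mu\,d\nu\ \le\ \kappa'\cdot\xi .
$$
Taking the supremum over $\nu$ and $a$ gives $\kappa'\cdot\xi\ge H^*(d)=G(d)$ at the prices $(\kappa',\sigma')$. Now apply Lemma 6.5(b). ∎

*Proof of Theorem 4.1.* Existence is Lemma 6.2.

**Necessity.** Take an equilibrium, with multipliers $\kappa,\sigma$ from Lemma 6.1. Put
$$
d_c=\inf_y\big[w_cF_{\mathcal X,c}\{W_c(\cdot,y)=1\}+\sigma\cdot y\big],\qquad a_c=\inf_x\big[v_cF_{\mathcal Y,c}\{W_c(x,\cdot)=0\}+\kappa\cdot x\big].
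$$
Then $d_c\in[0,w_c]$ and $a_c\in[0,v_c]$, and Lemma 6.1 gives (i) and (iii). The measure $w_cF_{\mathcal X,c}$ secures $(d_c,\sigma)$, and $v_cF_{\mathcal Y,c}$ secures $(a_c,\kappa)$. So Lemma 6.6 gives (ii).

**Sufficiency.** Let $\mu_c$ and $\nu_c$ be a defense and an attack provided by (ii). Set
$$
F_{\mathcal X,c}=\Big(1-\frac{d_c}{w_c}\Big)\delta_0+\frac{\mu_c}{w_c},\qquad F_{\mathcal Y,c}=\Big(1-\frac{a_c}{v_c}\Big)\delta_0+\frac{\nu_c}{v_c}.\tag{10}
$$
Translate these distributions by nonnegative vectors so that their means are exactly $\bar x_c$ and $\bar y_c$. By monotonicity, $w_cF_{\mathcal X,c}$ still secures $(d_c,\sigma)$, and $v_cF_{\mathcal Y,c}$ still secures $(a_c,\kappa)$.

Let $P_c'$ be the resulting winning probability. Integrating the two guarantees and using (iii) gives $P_c'\ge P_c$ and $1-P_c'\ge1-P_c$. So $P_c'=P_c$, and both guarantees hold with equality in expectation. Together with (i), this is the optimality condition of Lemma 6.1 for both players.

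**Consequences.** By (ii), (5) and (iii),
$$
a_cd_c\ \le\ w_c\,\kappa\cdot\bar x_c+v_c\,\sigma\cdot\bar y_c\ =\ w_ca_c+v_cd_c-v_cw_c\ =\ a_cd_c-(v_c-a_c)(w_c-d_c).
$$
Both factors in the last product are nonnegative, so the product vanishes. Summing (iii) over $c$ and using (i) gives (6).

With common values, an equilibrium gives a feasible point of the modified program with objective $\pi_{\mathcal X}$. Conversely, for any feasible point, the defender's strategy in (10) guarantees the objective, as in (7). ∎

### D. Proof of Theorem 5.1

The network rule is a nondecreasing function of finitely many regular rules, so it is regular. Fix $\kappa,\sigma>0$. Let $\hat G$ and $\hat H$ denote the two minima in the statement.

**Flows give defenses.** Let $\lambda\ge0$ have total $d$, and put $f_e=\sum_{P\ni e}\lambda_P$. Suppose that $\sum_eG^e(f_e)<\infty$, and let $\mu_e$ be a cheapest defense of size $f_e$ on edge $e$.

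Form $\mu$ by giving weight $\lambda_P$ to the following distribution: draw independently from $\mu_e/f_e$ on each $e\in P$, and send nothing elsewhere. Then $\mu$ has mass $d$ and cost $\sum_eG^e(f_e)$. The defender loses only if it loses an edge of the chosen path, so
$$
\mu\{W(\cdot,y)=0\}\ \le\sum_{P:\lambda_P>0}\lambda_P\sum_{e\in P}\frac{\mu_e\{W^e(\cdot,y)=0\}}{f_e}\ =\ \sum_e\mu_e\{W^e(\cdot,y)=0\}\ \le\ \sigma\cdot y .
$$
Hence $G\le\hat G$.

**Cuts give attacks.** Let $u$ be feasible for $\hat H(a)$, with finite cost, and regard $u_e$ as the length of edge $e$. For $0\le\theta<a$, let $D_\theta$ be the set of edges leaving the set of nodes within distance $\theta$ of $o$. Every path in $\mathcal P$ meets $D_\theta$. The set of $\theta$ with $e\in D_\theta$ has measure $u_e'\le u_e$.

Let $\nu_e$ be a cheapest attack of size $u_e'$ on edge $e$. Form $\nu$ by integrating the following distribution over $\theta$: draw independently from $\nu_e/u_e'$ on each $e\in D_\theta$, and send nothing elsewhere.

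The defender wins only if it wins an edge of $D_\theta$. So the same union bound shows that $\nu$ is a $\kappa$-attack of size $a$. Its cost is $\sum_eH^e(u_e')\le\sum_eH^e(u_e)$. Hence $H\le\hat H$.

**Duality.** For $z\in\mathbb R^{\mathcal P}$, let
$$
\varphi(z)=\min\Big\{\sum_eH^e(u_e):\ u\ge0,\ \sum_{e\in P}u_e\ge z_P\ \ \forall P\Big\}.
$$
This function is convex and nonnegative, with $\varphi(0)=0$. It is lower semicontinuous, because each $u_e$ may be truncated at $\max_P(z_P)_+$.

Its Fenchel conjugate is infinite unless $\lambda\ge0$. For $\lambda\ge0$ it equals $\sum_e(H^e)^*(f_e)=\sum_eG^e(f_e)$. The Fenchel–Moreau theorem now gives $\hat H(a)=\varphi(a\mathbf 1)=\hat G^*(a)$. With (5), we obtain
$$
H\ \le\ \hat H\ =\ \hat G^*\ \le\ G^*\ \le\ H .
$$
So $H=\hat H=G^*$, and the rule is conjugate by Lemma 6.5(a). Finally, $\hat G$ is convex, lower semicontinuous, nonnegative and zero at $0$. Hence $\hat G=\hat G^{**}=H^*=G$. ∎

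## VII. Conclusion

We extended the weakest-link theorem of [1] to generalized weakest-link rules that may differ between contests. With common values, a convex program gives the equilibrium payoff and an equilibrium defense. For a common convex, scale-invariant rule, the classic payoff function survives, with a concave envelope in place of the sum of budget ratios. A conjugacy between the two players' least costs describes all equilibrium outcomes under player-specific values, and it is preserved by networks.

Our two examples leave two questions open. One is to find the value for convex rules that are not homogeneous. The other is to determine which monotone combinations of rules preserve conjugacy.

## References

[1] K. Paarporn, A. Aghajan and J. R. Marden, "Allocation of heterogeneous resources in General Lotto games," arXiv:2505.02860, 2025.

[2] S. Hart, "Discrete Colonel Blotto and General Lotto games," *International Journal of Game Theory*, vol. 36, 2008.

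[3] D. Kovenock and B. Roberson, "The optimal defense of networks of targets," *Economic Inquiry*, vol. 56, 2018.

[4] D. G. Arce, D. Kovenock and B. Roberson, "Weakest-link attacker-defender games with multiple attack technologies," *Naval Research Logistics*, vol. 59, 2012.

[5] F. Shojaeighadikolaei and K. Paarporn, "Networked multi-resource defense capabilities in a General Lotto game," arXiv:2608.28732, 2026.

[6] A. Aghajan, K. Paarporn and J. R. Marden, "Extension theorems for General Lotto games with applications to network security," *IEEE Transactions on Control of Network Systems*, 2024.

[7] A. Aghajan, K. Paarporn and J. R. Marden, "The defense of networked targets in General Lotto games," arXiv:2306.06485, 2023.

[8] D. Kovenock and B. Roberson, "The optimal defense of network connectivity," CESifo Working Paper 5653, 2015.

[9] K. Paarporn and J. R. Marden, "Move over, Prisoner's Dilemma: Colonel Blotto has arrived," arXiv:2603.25979, 2026.

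[10] D. Kovenock and B. Roberson, "Generalizations of the General Lotto and Colonel Blotto games," *Economic Theory*, vol. 71, 2021.

[11] D. Q. Vu and P. Loiseau, "Colonel Blotto games with favoritism: Competitions with pre-allocations and asymmetric effectiveness," *ACM Conference on Economics and Computation*, 2021; arXiv:2106.00617.

[12] K. Paarporn, R. Chandan, M. Alizadeh and J. R. Marden, "Reinforcement strategies in General Lotto games," *IEEE Transactions on Automatic Control*, 2024.

[13] R. Siegel, "All-pay contests," *Econometrica*, vol. 77, 2009.

[14] P. Dasgupta and E. Maskin, "The existence of equilibrium in discontinuous economic games, I: Theory," *Review of Economic Studies*, vol. 53, 1986.

[15] G. J. Minty, "Monotone networks," *Proceedings of the Royal Society A*, vol. 257, 1960.

[16] R. J. Duffin, "The extremal length of a network," *Journal of Mathematical Analysis and Applications*, vol. 5, 1962.

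[17] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

## Appendix

Interiors below are taken relative to the nonnegative orthant.

### A. Proof of Lemma 6.1

If the conditions hold, every admissible strategy earns at most $\kappa\cdot X+\sum_c\sup_x\{f_c(x)-\kappa\cdot x\}$, and the given one attains this bound.

For the converse, let $\Phi(X')$ be the supremum of the objective under the budget vector $X'\ge0$. This function is concave and nondecreasing, with values in $[0,\sum_cv_c]$. Since $X>0$, it has a supergradient $\kappa\ge0$ at $X$, and $\kappa\cdot X\le\Phi(X)-\Phi(0)\le\sum_cv_c$.

Every distribution with finite means, admissible or not, satisfies
$$
\sum_c\mathbb E[f_c(x_c)]\ \le\ \Phi(X)+\kappa\cdot\Big(\sum_c\mathbb E[x_c]-X\Big).
$$
Applied to the optimal strategy, this forces $\kappa\cdot(X-\sum_c\mathbb E[x_c])=0$. Applied to point masses, it then shows that the optimal strategy attains each supremum. ∎

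### B. Proof of Lemma 6.2

Restrict all coordinates to the grid $2^{-n}\mathbb Z\cap[0,n]$. The strategy sets are then polytopes and the payoffs are bilinear, so Kakutani's theorem gives an equilibrium. Its multipliers from Lemma 6.1 are bounded uniformly in $n$, and so are its mean allocations.

By Prokhorov's theorem, there is a subsequence along which:

- the marginals converge weakly, to $F_{\mathcal X,c}$ and $F_{\mathcal Y,c}$;
- the multipliers converge, to $\kappa$ and $\sigma$;
- the outcomes converge, to $(\xi_c,\eta_c,p_c)_c$.

Let $(\bar x_c,\bar y_c,P_c)_c$ be the outcome of the limit profile. Then $\bar x_c\le\xi_c$ and $\bar y_c\le\eta_c$, so this profile is admissible. Also $\kappa\cdot(X-\sum_c\xi_c)=\sigma\cdot(Y-\sum_c\eta_c)=0$.

Fix $x$ and $\varepsilon>0$, and choose a dyadic $x'$ with $x+\varepsilon\mathbf 1\le x'\le x+2\varepsilon\mathbf 1$. By regularity, $\{y:W_c(x,y)=1\}$ lies in the interior of $\{y:W_c(x',y)=1\}$. Apply the optimality condition of the grid games at $x'$, pass to the limit by the portmanteau theorem, and let $\varepsilon\to0$. This gives
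$$
v_cF_{\mathcal Y,c}\{W_c(x,\cdot)=1\}-\kappa\cdot x\ \le\ v_cp_c-\kappa\cdot\xi_c\quad\text{for all }x.\tag{11}
$$

Integrating (11) against $F_{\mathcal X,c}$, and arguing symmetrically for $\mathcal Y$, we get
$$
v_c(P_c-p_c)\le-\kappa\cdot(\xi_c-\bar x_c)\le0,\qquad w_c(p_c-P_c)\le-\sigma\cdot(\eta_c-\bar y_c)\le0 .
$$
Hence $P_c=p_c$, $\kappa\cdot\xi_c=\kappa\cdot\bar x_c$ and $\sigma\cdot\eta_c=\sigma\cdot\bar y_c$. With (11) and its counterpart for $\mathcal Y$, the conditions of Lemma 6.1 hold for both players. ∎

### C. Proof of Lemma 6.5

We first show that $\Gamma=\{(\sigma,d,\xi):\xi\in\mathcal G(\sigma,d)\}$ is a closed convex cone. It is a convex cone because defenses can be added and scaled.

Let $(\sigma_n,d_n,\xi_n)\in\Gamma$ converge to $(\sigma,d,\xi)$, with corresponding defenses $\mu_n$. Their masses and first moments are bounded. So a subsequence converges weakly to a measure $\mu$ of mass $d$ with $\int x\,d\mu\le\xi$.

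By regularity, $\{x:W(x,y)=0\}$ lies in the interior of $\{x:W(x,y+\varepsilon\mathbf 1)=0\}$. By the portmanteau theorem, its $\mu$-measure is at most $\sigma\cdot(y+\varepsilon\mathbf 1)$. Letting $\varepsilon\to0$ shows that $\mu$ is a $\sigma$-defense, so $\Gamma$ is closed. The same argument applies to $\mathcal H$.

(a) For $\kappa>0$, the sets $\{\xi\ge0:\kappa\cdot\xi\le M\}$ are compact. So $G$ is convex and lower semicontinuous, and its infimum is attained when finite. It is nonnegative with $G(0)=0$, hence nondecreasing. The same holds for $H$.

The Fenchel–Moreau theorem, applied to $d\mapsto G(|d|)$, gives $G^{**}=G$. If $H\le G^*$, then (5) gives $H=G^*$, and so $H^*=G$.

(b) Necessity holds because $\mathcal G(\sigma,d)\subseteq\mathcal G(\sigma',d)$.

For sufficiency, fix $\sigma'>\sigma$. The assumed inequalities make $\mathcal G(\sigma',d)$ nonempty. This set is closed, convex, upward closed and contained in $\mathbb R^S_{\ge0}$. If it did not contain $\xi$, some $\kappa'\ge0$ would separate $\xi$ from it strictly. The vector $\kappa'+\varepsilon\mathbf 1>0$ would then do so too for small $\varepsilon$, contrary to assumption.

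So $\xi\in\mathcal G(\sigma',d)$. Letting $\sigma'\to\sigma$ and using that $\Gamma$ is closed completes the proof. ∎
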